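# Wishart Variational Bayes for Geodesically Log-Concave Posteriors: Spurious Optima and Query Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian Variational Bayes (VB) is a convex problem when the posterior is log-concave. We ask whether geodesic log-concavity does the same for Wishart VB on the manifold of $d\times d$ positive definite matrices. Suppose that the negative log-posterior is geodesically $\mu$-strongly convex. For every $d\ge2$ and $\mu<d(d+1)/4$, the evidence lower bound can have arbitrarily many local maxima. This threshold is asymptotically sharp: under a mild growth condition, if $\mu\ge(1+Kd^{-3/10})d^2/4$ for an absolute constant $K$ and $d$ is large, there is exactly one stationary point with more than $d^2/4$ degrees of freedom. For $d\le\mu\le cd^2$, any algorithm with pointwise access to the posterior needs, in the worst case, $\exp(cd^4/\mu^2)$ queries to come within $cd^2$ of the optimal evidence lower bound. The same posteriors can be approximately sampled with polynomially many queries.

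**Keywords.** Variational Bayes, Wishart distribution, geodesic convexity, retraction, query complexity.

## 1 Introduction

Variational Bayes (VB) turns posterior inference into the maximization of an evidence lower bound (ELBO). Its global guarantees in Euclidean space rest on one fact: a log-concave posterior gives a Gaussian ELBO that is concave in the mean and the Cholesky factor (Challis and Barber, 2013; Domke, 2020).

Tran, Nguyen and Nguyen (2019) carry VB over to Riemannian manifolds. One of their two algorithms, Manifold Wishart VB, fits an inverse-Wishart distribution to the posterior of a covariance matrix, using only values of the log-posterior. Their convergence theorem has two parts. The first gives approximate stationarity for a general objective. The second gives convergence to the optimum when the negative ELBO is strongly retraction-convex. They do not identify the posteriors for which this holds.

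The natural candidates are the geodesically log-concave posteriors, since geodesic convexity is the form of convexity that covariance estimation problems commonly have (Wiesel, 2012). This paper determines how much of it is needed. Let $\mu$ be the strong convexity constant and $d$ the size of the matrix. We obtain three results.

- If $d\ge2$ and $\mu<d(d+1)/4$, the ELBO can have any number of local maxima with different values (Theorem 1).
- If $d$ is large, $\mu\ge(1+Kd^{-3/10})d^2/4$ and a growth condition holds, the ELBO has exactly one stationary point with more than $d^2/4$ degrees of freedom. It is a nondegenerate maximum (Theorem 2).
- For $d\le\mu\le cd^2$, maximizing the ELBO to within $cd^2$ can require $\exp(cd^4/\mu^2)$ pointwise queries, on posteriors that polynomially many queries suffice to sample approximately (Theorem 3).

At $\mu=d$ the last bound is exponential in the dimension of the manifold. It holds for all algorithms with pointwise access. No choice of retraction, momentum or control variate can therefore turn the stationarity guarantee into an efficient global one on this class.

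Section 2 fixes the setting and reviews earlier work. Section 3 gives the threshold, Section 4 gives the query bound, and Section 5 concludes. All proofs are in the Appendix.

## 2 Wishart VB on positive definite matrices

Let $\mathcal P_d$ be the manifold of $d\times d$ symmetric positive definite matrices, of dimension $N=d(d+1)/2$, with the affine-invariant metric
$$|\xi|_W^2=\operatorname{tr}(W^{-1}\xi W^{-1}\xi).$$
Its geodesics satisfy $W''=W'W^{-1}W'$. Its sectional curvatures lie in $[-1/2,0]$, and its Ricci curvature is at least $-d/4$. The symbols $\nabla$, $\operatorname{Hess}$, $\Delta$, $\operatorname{dist}$ and $\operatorname{vol}$ refer to this metric. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ is the operator norm. We write $\mathcal D_\rho=\{\rho^{-1}I\preceq W\preceq\rho I\}$. The letters $c$ and $K$ denote positive absolute constants that may change from line to line.

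Matrix inversion is an isometry and takes inverse-Wishart distributions to Wishart distributions. We therefore work with the precision matrix $W$ and write the posterior as $\pi\propto e^{-U}d\operatorname{vol}$. We call $U$ the potential.

Put $\psi(W)=\operatorname{tr}(W-I)-\log\det W$, for matrices of any size. The Wishart distribution $q_{a,\Sigma}$ with mean $\Sigma$ and $\nu=2a>d-1$ degrees of freedom has density
$$Z(a)^{-1}\exp\{-a\,\psi(\Sigma^{-1/2}W\Sigma^{-1/2})\}$$
with respect to $\operatorname{vol}$. Its entropy $h(a)$ does not depend on $\Sigma$. Up to an additive constant, the negative ELBO is
$$F(a,\Sigma)=\mathbb E_{q_{a,\Sigma}}U-h(a).$$

Let $\digamma$ be the digamma function, and set
$$e_j(a)=\sum_{i=0}^{j-1}\{\log a-\digamma(a-i/2)\},\qquad v_j(a)=-e_j'(a)=\sum_{i=0}^{j-1}\{\digamma'(a-i/2)-1/a\}.$$
For a principal $j\times j$ block $W_{[j]}$, the standard Wishart formulas give
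$$\mathbb E\psi(W_{[j]})=\psi(\Sigma_{[j]})+e_j(a),\qquad(\log Z)'=-e_d,\qquad h'=-av_d.\tag{2.1}$$
The summands of $v_j$ are positive and increase with $i$. For $a\ge d$, the $i$th one is of order $(i+1)/a^2$, and hence $e_d(a)\le Kd^2/a$.

### Related work

For smooth, strongly log-concave posteriors on Euclidean space, Gaussian VB has polynomial query complexity (Lambert et al., 2022; Diao et al., 2023). The closest lower bound that we know of is due to Park, Jang and Chen (2026), who show that $\kappa^{1-o(1)}$ queries are needed at condition number $\kappa$. We use the same standard device of hiding a randomly oriented region, but their objective remains convex. Magris et al. (2022) and Draca et al. (2026) develop further natural gradient algorithms on manifolds. Marks et al. (2026) find a threshold for non-uniqueness in one example of von Mises–Fisher VB on the sphere, at fixed concentration.

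Hamilton and Moitra (2021), Criscitiello and Boumal (2022) and Criscitiello (2026) show that negative curvature slows geodesically convex optimization. The second of these papers also perturbs a convex function by bumps. Those bounds concern finding the mode, which is known in advance in our Theorem 3. Ishige et al. (2024) show that curvature obstructs the preservation of concavity by the Dirichlet heat flow. Ma et al. (2019) separate sampling from optimization for non-convex Euclidean potentials. We are not aware of earlier results on the optima of the Wishart ELBO under geodesic convexity.

## 3 The threshold for spurious optima

**Definition 3.1.** For $\mu>0$, a potential $U$ is *$\mu$-convex* if it is smooth and $\operatorname{Hess}U\succeq\mu$ on all of $\mathcal P_d$.

**Definition 3.2.** A smooth geodesically convex function $U$ is *moderate* if, for all $W_1,W_2$,
$$\Delta U(W_1)\le\exp\{d+d\operatorname{dist}(W_1,W_2)\}\,\Delta U(W_2).$$

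Moderate functions are closed under sums and positive multiples. They include $\pm\log\det W$, squared distances, and $\operatorname{tr}(SW^{\pm1})$ for $S\succeq0$. The definition does not bound the condition number.

**Theorem 1.** *Let $d\ge2$, $0<\mu<d(d+1)/4$ and $n\ge1$. There is a $\mu$-convex potential whose ELBO has at least $n$ local maxima with distinct values, all with $\nu>d^2/4$. If $d$ exceeds an absolute constant, the potential can be taken to be moderate.*

**Theorem 2.** *There are absolute constants $K$ and $d_0$ with the following property. Let $d\ge d_0$, and let $U$ be moderate and $\mu$-convex with*
$$\mu\ge(1+Kd^{-3/10})\,d^2/4.$$
*Then the ELBO has exactly one stationary point with $\nu>d^2/4$. Its Hessian there is negative definite, and this point maximizes the ELBO over $\nu\ge d^2/4$.*

For comparison, a Wishart posterior whose potential has Hessian $\mu$ at the mode has $\nu=2\mu$, which lies well inside this range.

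**Remark 3.1.** At a stationary point, the second derivative along any smooth retraction equals the Hessian. Under Theorem 2, $F$ is therefore strongly retraction-convex near the optimum, as Tran et al. (2019) assume. Under Theorem 1, $F$ is not convex along any curve that joins a local minimum to a lower one, whatever retraction produces that curve.

**Remark 3.2.** The following heuristic explains the threshold. Move $\Sigma$ from $I$ along a geodesic with unit velocity $H$. A sample $W$ then follows a curve with acceleration about $-R_H(W-I)$, where $R_H=\frac14[H,[H,\cdot]]$ is a curvature operator. After integration by parts, the second derivative of $F$ loses about $a^{-1}\operatorname{tr}(R_H\,\mathbb E\operatorname{Hess}U)$. Optimizing the degrees of freedom forces $\mathbb E\Delta U\approx aN$.

For an isotropic Hessian the loss is thus $\operatorname{tr}R_H\le d/4$, the Ricci term in the criterion of Bakry and Émery (1985). If the Hessian concentrates on the most curved direction, the loss can reach $N\|R_H\|=d(d+1)/4$, which is $d+1$ times larger.

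## 4 Query complexity analysis

A *query* at $W$ returns $U(W)$ and all derivatives of $U$ at $W$. Algorithms may be adaptive and randomized, and computation between queries is free. Manifold Wishart VB makes one query per Monte Carlo sample.

**Theorem 3.** *There are absolute constants $c,K>0$ such that, whenever $d\le\mu\le cd^2$, some family $\{U_v\}$ of $\mu$-convex potentials has the following properties.*

*(a) Every $U_v$ is minimized at $I$ and satisfies $\operatorname{Hess}U_v\preceq K\mu^2/d$ on $\mathcal D_2$.*

*(b) Suppose that an algorithm makes at most $\exp(cd^4/\mu^2)$ queries and returns a Wishart distribution. For some $v$, with probability at least $1-\exp(-cd^4/\mu^2)$, the ELBO of its output is at least $cd^2$ below the supremum.*

*(c) A single algorithm with at most $d^K$ queries returns, for every $v$, a sample whose law is within total variation distance $1/d$ of the posterior.*

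For $\mu=d$, the condition number on $\mathcal D_2$ is an absolute constant and the bound in (b) is $\exp(cd^2)$. The bound remains superpolynomial for $\mu=o(d^2/\sqrt{\log d})$.

Part (c) is a routine consequence of the Bakry–Émery criterion, included to complete the comparison. See Cheng et al. (2022) for implementable Langevin algorithms on manifolds.

## 5 Conclusion

Geodesic strong convexity of order $d$ makes the Langevin diffusion on $\mathcal P_d$ mix rapidly. Excluding spurious optima of Wishart VB, for moderate potentials and $\nu>d^2/4$, takes $(1+o(1))d^2/4$. Between these two scales, VB can need exponentially more queries than sampling.

Our posteriors are constructed for this purpose, and we do not claim that standard models behave in the same way. We have not determined whether $d(d+1)/4$ is the exact threshold for each fixed $d$, or whether the exponent $d^4/\mu^2$ is optimal.

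## Appendix

### Preliminaries

Primes on functions of $W$ denote derivatives along a geodesic. Split $W$ so that $A$ is $m\times m$:
$$W=\begin{pmatrix}A&B^\top\\B&C\end{pmatrix},\qquad S=BA^{-1},\quad T=C^{-1}B,\quad E=C-SAS^\top.$$
At a given point, write $W=LL^\top$ and $W'=LXL^\top$, where
$$L=\begin{pmatrix}A^{1/2}&0\\SA^{1/2}&E^{1/2}\end{pmatrix}.$$
Then $|W'|_W=|X|$ and $W''=LX^2L^\top$. Comparing blocks gives
$$\begin{aligned}A'&=A^{1/2}X_{11}A^{1/2},& A''-A'A^{-1}A'&=A^{1/2}X_{12}X_{21}A^{1/2},\\ S'&=E^{1/2}X_{21}A^{-1/2},& S''&=E^{1/2}(X_{22}X_{21}-X_{21}X_{11})A^{-1/2}.\end{aligned}\tag{A.1}$$
In particular $(\log\det A)''=|X_{21}|^2$, while $(\log\det W)''=0$. Exchanging the two blocks gives the corresponding formulas for $C$ and $T$. Define
$$J=\psi(W)-\psi(A)=\operatorname{tr}(SAS^\top)+\psi(E),$$
$$\mathcal I=\psi(W)-\psi(A)-\psi(C)=-\log\det(I-T^\top S).$$
Both functions lie between $0$ and $\psi$. Both are geodesically convex, since
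$$J''=|X_{21}|^2+|(SA^{1/2},E^{1/2})X|^2,\qquad\mathcal I''=(\log\det A)''+(\log\det C)''.$$
On $\mathcal D_4$ the matrices $A$, $C$ and both Schur complements have spectra in $[1/4,4]$. Hence $\psi''$, $J''$ and $\mathcal I''$ are at most $K|X|^2$ there, and
$$\begin{gathered}\psi''\ge|X|^2/4,\qquad J''\ge c(|X_{21}|^2+|X_{22}|^2+|C'|^2),\\ \mathcal I\asymp|S|^2\asymp|T|^2,\qquad|\mathcal I'|\le K\sqrt{\mathcal I}\,(|S'|+|T'|),\qquad\mathcal I''\asymp|S'|^2+|T'|^2.\end{gathered}\tag{A.2}$$

We also use the smooth maximum $\max^*(f,g)=\{f+g+\varrho(f-g)\}/2$, where $\varrho$ is smooth and convex with $\varrho(x)=|x|$ for $|x|\ge1$. It lies between $\max(f,g)$ and $\max(f,g)+1$, and equals $\max(f,g)$ when $|f-g|\ge1$. Its Hessian is a convex combination of the two Hessians plus the nonnegative term $\varrho''(df-dg)^2/2$.

### Proof of Theorem 1

**Step 1: a convex valley of varying width.** Take $m=2$ and use the coordinates
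$$A=e^z\begin{pmatrix}e^x\cosh y&\sinh y\\\sinh y&e^{-x}\cosh y\end{pmatrix}.$$
The metric of $\mathcal P_2$ becomes $2(dz^2+dy^2+\cosh^2y\,dx^2)$. Its geodesic equations and (A.1) show that, near $I$ and up to errors $O(|X_{21}|^2)$,
$$x''=-2x'y'\tanh y,\qquad y''=x'^2\sinh y\cosh y,\qquad z''=0.$$
Since $\mu<N/2$, we can fix $\kappa,\epsilon\in(0,1)$ with $\kappa N/(1+\epsilon N)>2\mu$. Put
$$\Phi=e^{-\kappa x^2}y^2+\epsilon(z^2+J),\qquad Q=y'^2+z'^2+|X_{21}|^2+|X_{22}|^2.$$
On the geodesic ball $\mathcal B_\rho$ of small radius $\rho$ about $I$,
$$e^{\kappa x^2}(e^{-\kappa x^2}y^2)''\ge2y'^2+2(1-\kappa)y^2x'^2-K\rho\,(y'^2+y^2x'^2+|X_{21}|^2).$$
By (A.2), $\Phi''\ge y'^2+c\epsilon Q$ on $\mathcal B_\rho$ if $\rho$ is small enough.

The function $\Phi$ is nonnegative and vanishes exactly on the geodesic $\gamma(x)=\operatorname{diag}(e^x,e^{-x},1,\dots,1)$. At points of $\gamma$ we have $J''=2|X_{21}|^2+|X_{22}|^2$, so
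$$b(x):=\tfrac12\Delta\Phi(\gamma(x))=\tfrac12\{e^{-\kappa x^2}+\epsilon(N-2)\}.$$
The second derivative of $-(N/2)\log b$ at $0$ exceeds $2\mu$. Shrink $\rho$ so that it exceeds $2\mu\cosh^2\rho$ on $[-\rho,\rho]$.

Choose a smooth function $w$ with $n$ strict local minima $x_1,\dots,x_n$ in $(-\rho/32,\rho/32)$, with distinct values. Scale $w$ down until
$$g=-(N/2)\log b+w$$
also has second derivative greater than $2\mu\cosh^2\rho$ on $[-\rho,\rho]$. We have $|X|^2\le2x'^2\cosh^2\rho+2Q$. The equation for $x''$ and Young's inequality then give
$$(g\circ x)''\ge\mu|X|^2-K'Q\quad\text{on }\mathcal B_\rho,$$
where $K'$ depends on the choices made so far.

**Step 2: a global potential.** Let $r=\operatorname{dist}(\cdot,I)$. Then $\operatorname{Hess}r^2\succeq2$ everywhere, and $\Phi\le Kr^2$ on $\mathcal B_\rho$. Put $\Psi=K_1(r^2-\rho^2/16)$, and define
$$\widetilde\Phi=\rho^2{\max}^*(\Phi/\rho^2,\Psi/\rho^2)\ \text{ on }\mathcal B_\rho,\qquad\widetilde\Phi=\Psi\ \text{ elsewhere}.$$
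For a large absolute $K_1$, this equals $\Phi$ on $\mathcal B_{\rho/8}$ and $\Psi$ outside $\mathcal B_{\rho/2}$. It satisfies $\widetilde\Phi''\ge c\epsilon Q$ on $\mathcal B_\rho$. Let $\zeta$ be a smooth cutoff that equals $1$ on $\mathcal B_{\rho/2}$ and is supported in $\mathcal B_\rho$. By Step 1,
$$U=\lambda\widetilde\Phi+\zeta\,g(x)$$
is $\mu$-convex for all large $\lambda$.

To check moderation, let $\ell_i$ be the ordered log-eigenvalues of $W$ and let $s_{ij}=(\ell_i-\ell_j)/2$. Then $\Delta r^2=2d+2\sum_{i<j}s_{ij}\coth s_{ij}$, so $\log\Delta r^2$ is $1$-Lipschitz. On $\mathcal B_\rho$ we have $1/2\le\Delta\Phi\le KN$ and $|\nabla\Phi|+|\nabla\Psi|\le K\rho$. Hence $c/N\le\Delta\widetilde\Phi/\Delta r^2\le K$ everywhere. For large $\lambda$ it follows that
$$\Delta U(W_1)\le KNe^{\operatorname{dist}(W_1,W_2)}\Delta U(W_2).$$
Thus $U$ is moderate once $KN\le e^d$.

**Step 3: the ELBO.** Keep $d$ fixed, set $a=s\lambda$ and let $\lambda\to\infty$. In coordinates that are orthonormal at $\Sigma$, the vector $W-\Sigma$ has mean zero, covariance $a^{-1}I$ and third absolute moment $O(a^{-3/2})$. The complement of a fixed neighbourhood of $\Sigma$ contributes an exponentially small amount to $\mathbb EU$. Also $h(a)=-(N/2)\log a+\text{const}+o(1)$. Taylor's formula gives
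$$F(s\lambda,\Sigma)-C_\lambda=\lambda\Phi(\Sigma)+\frac{\tilde b(\Sigma)}s+g(x(\Sigma))+\frac N2\log s+o(1).$$
This holds uniformly for $\Sigma\in\mathcal B_{\rho/16}$ and $s$ in compact subsets of $(0,\infty)$. Here $C_\lambda$ is a constant, and $\tilde b$ is continuous with $\tilde b(\gamma(x))=b(x)$.

On $\gamma$, the limit of the right side is minimized over $s$ at $s=2b(x)/N$, with value $w(x)+\text{const}$. It therefore has strict local minima at the points $(2b(x_i)/N,\gamma(x_i))$.

Minimize $F(s\lambda,\Sigma)$ over a small closed ball about one of these points. The term $\lambda\Phi\ge0$ forces every limit point of the minimizers to have $\Sigma\in\gamma$. Comparison with the centre of the ball shows that this limit point is the centre. For large $\lambda$ the minimizers are thus interior, and their values minus $C_\lambda$ tend to the distinct numbers $w(x_i)+\text{const}$. Finally, $\nu=2s\lambda\to\infty$. ∎

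### Proof of Theorem 2

We first need smooth dependence of gamma quantiles on the shape parameter. The change of variable below is that of Temme (1992).

**Lemma A.1.** *There is a smooth function $\Xi$ near $0\in\mathbb R^2$, with $\Xi(0)=\partial_1\Xi(0)=1$, such that the increasing map from $N(0,1/b)$ to the gamma distribution with shape and rate $b$ is $u\mapsto\Xi(u,b^{-1/2})$ for small $|u|$ and large $b$.*

*Proof.* Let $w$ have this gamma distribution and put $\zeta=\operatorname{sign}(w-1)\sqrt{2(w-1-\log w)}$. The density of $\zeta$ is proportional to $f(\zeta)e^{-b\zeta^2/2}$, where $f=\zeta/(w-1)$ is smooth and $f(0)=1$. All derivatives of $f$ grow at most polynomially, because they are polynomials in $\zeta$ and $1/(w-1)$.

Put $\delta=b^{-1/2}$, let $g$ be standard normal, and let $\bar f=f/\mathbb Ef(\delta g)$. By Mehler's formula,
$$s(\zeta,\delta)=\int_0^1\mathbb E\bar f'\big(t\zeta+\delta\sqrt{1-t^2}\,g\big)\,dt$$
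solves $\delta^2\partial_\zeta s-\zeta s=1-\bar f$. It is smooth up to and including $\delta=0$. Integrating this equation gives
$$\int_{-\infty}^\zeta(1-\bar f(t))e^{-bt^2/2}dt=\delta^2s\,e^{-b\zeta^2/2}.$$
The Gaussian quantile that matches $\zeta$ is therefore $u=\zeta-\delta^2\theta$, where
$$\int_0^\theta e^{\zeta p-\delta^2p^2/2}dp=s(\zeta,\delta).$$
The implicit function theorem makes $\theta$ a smooth function of $(\zeta,\delta)$ near $0$. A second application makes $\zeta$, and hence $w$, a smooth function of $(u,\delta)$, with the stated value and derivative. ∎

Put $\eta=d^{-3/10}$. We may assume that $d$ is large and, after lowering $\mu$, that $\mu\le d^2$. In Steps 1–5 we fix a point with $a\ge d^2/8$ and $\nabla_\Sigma F=0$. Congruences are isometries, so we may take $\Sigma=I$. We also take $U(I)=0$, and write
$$\sigma=a^{-1/2},\qquad\varepsilon=a^{-1/5},\qquad y=W-I.$$

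For symmetric $H$, the Killing field $V_H=(HW+WH)/2$ generates the flow $W\mapsto e^{tH/2}We^{tH/2}$. The Levi-Civita connection is $\nabla_\xi V=DV[\xi]-(\xi W^{-1}V+VW^{-1}\xi)/2$, which gives
$$\begin{aligned}\nabla_\xi V_H&=\tfrac14\{\xi(H-W^{-1}HW)+(H-WHW^{-1})\xi\},\\\nabla_{V_H}V_H&=\tfrac14(HWH-WHW^{-1}HW).\end{aligned}\tag{A.3}$$
Let $DU$ be the Euclidean gradient and $G=(W\,DU+DU\,W)/2$. Then $V_HU=\langle G,H\rangle$, so stationarity in $\Sigma$ means that $\mathbb EG=0$.

**Step 1: Gaussian coordinates.** Let $u$ be a symmetric matrix with density proportional to $e^{-a|u|^2/2}$. By Bartlett's decomposition, $W=LL^\top$ with $L$ lower triangular, $L_{ij}=u_{ij}$ for $i>j$, and $L_{ii}$ an increasing function of $u_{ii}$. The variable $aL_{ii}^2$ is gamma distributed with shape $a-(i-1)/2$ and rate $1$. By Lemma A.1, for small $u_{ii}$,
$$L_{ii}=\Theta\big(u_{ii},\sigma,(i-1)\sigma^2\big),$$
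where $\Theta$ is a fixed smooth function with $\Theta(0)=1$ and $\partial_1\Theta(0)=1/2$.

Let $\Omega$ be the convex set on which the lower triangular part of $u$ has operator norm at most $\varepsilon$. That norm has mean at most $K\sqrt{d/a}=o(\varepsilon)$. Gaussian concentration gives
$$\mathbb P(u\notin\Omega/2)\le e^{-ca^{3/5}}.$$
Fix a smooth cutoff $\chi(u)\in[0,1]$ that equals $1$ on $\Omega/2$, vanishes outside $\Omega$, and has first and second derivatives at most $a^K$.

Call a matrix function on $\Omega$ *small* if its operator norm and its Frobenius Lipschitz constant are both at most $K\varepsilon$. A product of two functions with operator norms at most $K\varepsilon$ and Lipschitz constants at most $K$ is small.

Write $\dot W=\sigma\partial_\sigma W$ and $\ddot W=\sigma^2\partial_\sigma^2W$, with $u/\sigma$ held fixed. On $\Omega$ all three arguments of $\Theta$ are $O(\varepsilon)$. Hence $L-I$ and $\dot L$ both differ by small functions from the lower triangular part of $u$ with its diagonal halved, and $\ddot L$ is small. It follows that
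$$y-u,\quad\dot W-y\quad\text{and}\quad\ddot W\quad\text{are small}.\tag{A.4}$$

**Step 2: tails.** Define
$$M=a^{-1}\mathbb E[\chi\Delta U],\qquad P=\mathbb E[\chi|G|],\qquad\omega=|\nabla U|+\Delta U.$$
Since $\|\operatorname{Hess}U\|\le\Delta U$, moderation gives
$$\omega(W_1)\le e^{Kd(1+\operatorname{dist}(W_1,W_2))}\omega(W_2).$$
We also have $\operatorname{dist}(W,I)\le K(1+\psi)$. By (2.1),
$$\mathbb Ee^{\theta\psi}=Z(a-\theta)/Z(a)\le e^{K\theta}\qquad(0\le\theta\le a/2).$$
In particular, $\chi=1$ and $\psi\le K$ with probability at least $1/2$. Since $|G|\asymp|\nabla U|$ on $\Omega$, we obtain $\omega(I)\le e^{Kd}(aM+P)$. Also $|U|+\omega\le e^{Kd(1+\psi)}\omega(I)$ everywhere. As $d=o(a^{3/5})$, the Cauchy–Schwarz inequality yields
$$\mathbb E\big[(|U|+\omega)\,a^Ke^{K\psi}\,1_{\{u\notin\Omega/2\}}\big]\le e^{-ca^{3/5}}(M+P).\tag{A.5}$$
We call terms of this size *negligible*. They include the errors from inserting or removing $\chi$ below, and all terms that contain a derivative of $\chi$. The same growth bounds show that $F$ is smooth for $a\ge d^2/8$, and they justify the integrations by parts.

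**Step 3: small fields contribute little.** We claim that
$$\big|\mathbb E[\chi\,DU[\xi]]\big|\le K\eta M\quad\text{for every small symmetric }\xi.\tag{A.6}$$
The derivative of $G$ in a direction $\xi$ satisfies
$$\langle DG[\xi],H\rangle=\operatorname{Hess}U(\xi,V_H)+DU[\nabla_\xi V_H].$$
On $\Omega$, the first bilinear form has nuclear norm at most $K\Delta U$, because $\operatorname{Hess}U\succeq0$.

For the second form, the map $H\mapsto H-W^{-1}HW$ has norm at most $K\varepsilon$. The form $(\xi,H)\mapsto\operatorname{tr}(DU\,\xi H)$ on all $d\times d$ matrices has Hilbert–Schmidt norm $\sqrt d\,|DU|$. By (A.3), the second form has Hilbert–Schmidt norm at most $K\varepsilon\sqrt d\,|G|$, and hence nuclear norm at most $K\varepsilon d^{3/2}|G|$. By (A.4), the same bounds hold for derivatives in $u$.

The Gaussian inequality $\mathbb E|f-\mathbb Ef|\le(\pi/2)\,\sigma\,\mathbb E\|Df\|_{\rm HS}$ holds for vector-valued $f$ (Pisier, 1986). Applied to $\chi G$, whose mean is negligible, it gives
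$$P\le K\sigma(aM+\varepsilon\sqrt d\,P)+\text{negligible}.$$
Hence $P\le K\sqrt a\,M$, and negligible terms are $o(\eta M)$.

Now solve $\xi=(YW+WY)/2$ for $Y$. Then $Y$ is small and $DU[\xi]=\langle G,Y\rangle$. Extend $Y$ to all $u$ with the same Lipschitz constant, by Kirszbraun's theorem. Let $u_t$ be a copy of $u$ with correlation $t$. The Gaussian covariance identity reads
$$\mathbb E\langle\chi G-\mathbb E[\chi G],Y\rangle=a^{-1}\int_0^1\mathbb E\langle D(\chi G)(u),DY(u_t)\rangle_{\rm HS}\,dt.$$
We bound the integrand by a nuclear norm times an operator norm. Up to negligible terms, the absolute value of the right side is at most
$$K\varepsilon\,(M+\varepsilon d^{3/2}P/a)\le K(\varepsilon+\varepsilon^2\sqrt d\,)M\le K\eta M.$$
This proves (A.6).

**Step 4: linear fields.** The field $V_H$ is divergence-free and $V_H\psi=\langle H,y\rangle$. Hence $\mathbb E[V_Hf]=a\,\mathbb E[f\langle H,y\rangle]$, a form of the identity of Haff (1979).

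Let $R$ be a self-adjoint operator on symmetric matrices, with eigenvalues $r_j\in[0,1]$ and orthonormal eigenvectors $H_j$. Write $V_j=V_{H_j}$ and apply the identity to $f=V_jU$:
$$\mathbb E\langle G,Ry\rangle=a^{-1}\sum_jr_j\,\mathbb E\operatorname{Hess}U(V_j,V_j)+\mathbb E\,DU\Big[a^{-1}\sum_jr_j\nabla_{V_j}V_j\Big].$$
Since $\sum_jH_j^2=(d+1)I/2$, the map $Y\mapsto\sum_jr_jH_jYH_j$ has norm at most $d$ for both the operator and the Frobenius norm. By (A.3) and $d/a\le\varepsilon$, the field in brackets is small.

The first sum is nonnegative. When $R$ is the identity it equals $(1+O(\varepsilon))M$, since $H\mapsto V_H$ is an isometry on $\Omega$ up to a factor $1+O(\varepsilon)$. Thus
$$\mathbb E\langle G,Ry\rangle\ge-K\eta M,\qquad\mathbb E\langle G,y\rangle=(1+O(\eta))M.\tag{A.7}$$

**Step 5: derivatives of $F$.** Let $|H|^2+s^2=1$. Consider the curve $\sigma_t=(1+st)\sigma$, $\Sigma_t=e^{tH}$, and let $q_t$ be the corresponding distribution. It is the law of $W_t=e^{tH/2}W(\sigma_t)e^{tH/2}$. We split
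$$\mathbb E_{q_t}U=\mathbb E[\chi\,U(W_t)]+\int U(1-\chi_t)\,dq_t,$$
where $\chi_t$ is $\chi$ transported by $u\mapsto W_t$. In the last term we differentiate $\chi_t$ and the density. By (A.5), its first two derivatives at $0$ are negligible.

At $t=0$ the velocity of $W_t$ is $V_H+s\dot W$. Its covariant acceleration is
$$\nabla_{V_H}V_H+2s\nabla_{\dot W}V_H+s^2(\ddot W-\dot WW^{-1}\dot W).$$
By (A.3) and (A.4), this equals $-R_Hy$ plus a small field, where $R_H=\frac14[H,[H,\cdot]]$. If $H$ has eigenvalues $h_i$, then $R_H$ has eigenvalues $(h_i-h_j)^2/4\in[0,|H|^2/2]$. The fields $V_y-y$ and $V_{R_Hy}-R_Hy$ are small, so (A.6) lets us replace $DU[y]$ and $DU[R_Hy]$ by $\langle G,y\rangle$ and $\langle G,R_Hy\rangle$.

From (2.1) and the asymptotic series of $\digamma'$ and $\digamma''$,
$$\sigma\partial_\sigma h=N(1+O(d/a)),\qquad\sigma^2\partial_\sigma^2h=-N(1+O(d/a)).$$
Taking $H=0$, equations (A.4), (A.6) and (A.7) give
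$$\sigma\partial_\sigma F=(1+O(\eta))M-(1+O(\eta))N.\tag{A.8}$$
Strong convexity gives $M\ge\mu N\,\mathbb E\chi/a$. Hence $\partial_aF<0$ if $a\le d^2/5$.

Suppose now that the point is stationary in $a$ as well. Then $M=(1+O(\eta))N$ by (A.8). Apply (A.7) with $R=\frac12|H|^2\operatorname{Id}-R_H$. It shows that the acceleration contributes at least $-\frac12N|H|^2-K\eta N$ to the second derivative of $F$.

Since $\mathbb EW_t=e^{tH}$, the same splitting gives $\mathbb E[\chi(V_H+s\dot W)]=H+O(e^{-ca^{3/5}})$. By strong convexity and Jensen's inequality, the Hessian of $U$ contributes at least $\mu|H|^2-K\eta N$. Adding the entropy term, we obtain
$$\frac{d^2F}{dt^2}\Big|_{t=0}\ge(\mu-N/2)|H|^2+Ns^2-K\eta N.$$
This is positive when the constant in the theorem is large enough. Every stationary point with $a\ge d^2/8$ is therefore a nondegenerate local minimum of $F$.

**Step 6: uniqueness.** The sublevel sets of $F$ in $\{a\ge d^2/8\}$ are compact. Indeed, $U$ grows at least quadratically with the distance, $\mathbb E\operatorname{dist}(W,\Sigma)\le K$, and $-h$ increases to infinity. By Step 5 the minimum is not attained at $a=d^2/8$, so it is attained at a stationary point.

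Add to $F$ a smooth nonincreasing function of $a$ that tends to infinity as $a\downarrow d^2/8$ and vanishes for $a\ge d^2/5$. By Step 5, this does not change the stationary points. The new function has compact sublevel sets in the connected manifold $\{a>d^2/8\}$, and all its stationary points are nondegenerate minima. Their basins under the gradient flow are open, disjoint and cover the manifold. There is thus only one. ∎

### Proof of Theorem 3

We choose four absolute constants in the following order: a small $\eta$, a small $r\le1/4$, a large $K_1\ge12$ and a small $c_1\le1/200$. In Steps 1 and 2, the constants $c$ and $K$ do not depend on these choices, and $K_\eta$ depends only on $\eta$. Put
$$m=2\lfloor c_1d^2/\mu\rfloor,\qquad\alpha=K_1\mu,\qquad\beta=\alpha d/m.$$
Then $m\le d/100$. The constant $c$ in the theorem is chosen last, so we may assume that $m$ and $d$ are large.

**Step 1: the base potential.** Let
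$$U_0=12\mu\,\psi+\alpha J+\beta\,\mathcal I.$$
By (2.1), its negative ELBO separates as $F_0(a,\Sigma)=U_0(\Sigma)+f(a)$, where
$$\frac{f'(a)}{v_d}=a-12\mu-\alpha\Big(1-\frac{v_m}{v_d}\Big)-\beta\,\frac{v_d-v_{d-m}-v_m}{v_d}.$$
The summands of $v_d$ increase, so $v_m\le v_d/2$ and $v_d-v_{d-m}\ge v_m$. For $a\ge d$ we also have $v_d-v_{d-m}\le K(m/d)v_d$. Thus $f'<0$ for $a<\alpha/2$ and $f'>0$ for $a>K\alpha$.

Let $a_*\in[\alpha/2,K\alpha]$ minimize $f$, so that $\min F_0=f(a_*)$. Put
$$s^2=d/a_*,\qquad Y=(|S'|+|T'|)/s.$$
Then $\beta s^2\ge cd^2/m\ge c\mu/c_1$. On $\mathcal D_4$, (A.2) gives
$$U_0''\ge\mu\,\{3|X|^2+cK_1|C'|^2+(c/c_1)Y^2\}.\tag{A.9}$$

**Step 2: a hidden well.** Let $v$ be a symmetric $m\times m$ matrix with $v^2=I$ and $\operatorname{tr}v=0$. By (A.2), there is an absolute $K_0$ such that $|S|^2\le4s^2m$ implies $\mathcal I\le K_0s^2m$ on $\mathcal D_4$. With $\delta^2=\eta s^2/16$ and $R=\delta^2(\delta^2I+S^\top S)^{-1}$, define
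$$t=\frac{\operatorname{tr}(v(A-I))}{rm},\qquad\tau_1=\frac{\operatorname{tr}R}{\eta m},\qquad\tau_2=\frac{\mathcal I}{K_0s^2m}.$$
Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. The well is
$$b_v=\Lambda\,\theta(3-4t)\,\theta(\tau_1)\,\theta(\tau_2),\qquad\Lambda=48\mu mr^2.$$
We bound $b_v''$ on $\mathcal D_4$, and may assume that $\tau_1,\tau_2\le2$.

First, $|t'|\le K|X|/(r\sqrt m)$ and $|t''|\le K|X|^2/(rm)$. Next, differentiate the resolvent $R$ with respect to $S$. The gradient of $\operatorname{tr}R$ has rank at most $m$ and operator norm at most $K/\delta$, and its second derivative is at most $K/\delta^2$. By (A.1), the nuclear norm of $S''$ is at most $K|S'||X|$. Together with (A.2), these bounds give
$$|\tau_j'|\le K_\eta Y/\sqrt m,\qquad|\tau_j''|\le K_\eta(Y^2+|X|^2)/m\qquad(j=1,2).$$
The chain rule now yields
$$|b_v''|\le K\mu\,\frac{(\operatorname{tr}vA')^2}m+K_\eta\,\mu r\,(|X|^2+Y^2).$$

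It remains to bound the first term. Differentiating $SA=CT$ gives $SA'=C'T+CT'-S'A$. Put $S^+=(\delta^2I+S^\top S)^{-1}S^\top$, so that $R+S^+S=I$ and $\|S^+\|\le1/\delta$. Then
$$\operatorname{tr}(vA')=\operatorname{tr}(vRA')+\operatorname{tr}\{vS^+(C'T+CT'-S'A)\}.$$
The cutoffs ensure that $|R|^2\le\operatorname{tr}R\le2\eta m$ and $|T|\le Ks\sqrt m$. Hence
$$(\operatorname{tr}vA')^2/m\le K\eta|X|^2+K_\eta(|C'|^2+Y^2).$$
Choosing $\eta$ and then $r$ small, we obtain
$$|b_v''|\le\mu|X|^2+K_\eta\mu(|C'|^2+Y^2).$$
For $K_1$ large and $c_1$ small, (A.9) gives
$$|b_v''|\le U_0''-2\mu|X|^2\quad\text{on }\mathcal D_4.\tag{A.10}$$

**Step 3: a global potential.** Let $p$ be smooth, convex and nondecreasing, with linear growth, $p=0$ on $(-\infty,2]$ and $p(3)=2$. The function $\operatorname{tr}p(W)$ is convex in the Euclidean sense and has a positive semidefinite gradient. It is therefore geodesically convex, because $W''\succeq0$. Inversion is an isometry and $\operatorname{Hess}\operatorname{tr}(W+W^{-1})\succeq2$, so
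$$\Psi=\mu\operatorname{tr}(W+W^{-1})+d^4\{\operatorname{tr}p(W)+\operatorname{tr}p(W^{-1})-1\}$$
is $\mu$-convex. Note that $cd^2\le\Lambda\le d^2$. Thus $\Psi<-\Lambda-1$ on $\mathcal D_2$, while $\Psi\ge d^4$ outside $\mathcal D_3$. Define
$$U_v={\max}^*(U_0-b_v,\,U_0+\Psi)\ \text{ on }\mathcal D_4,\qquad U_v=U_0+\Psi\ \text{ elsewhere}.$$
This function is smooth, and it is $\mu$-convex by (A.10). It equals $U_0-b_v$ on $\mathcal D_2$ and $U_0$ near $I$. On $\mathcal D_2$ we have $U_v''\le2U_0''\le K\beta|X|^2$, and $\beta\le K\mu^2/d$. This proves (a).

Let $U_{\rm ref}$ be the potential obtained by replacing $b_v$ with $0$. Define the closed set $\mathcal H_v=\{W\in\mathcal D_4:t\ge1/4\}$. Then
$$U_v=U_{\rm ref}\ \text{ outside }\mathcal H_v,\qquad U_v\ge U_0-\Lambda1_{\mathcal H_v}\ \text{ everywhere}.\tag{A.11}$$

**Step 4: a Wishart distribution that lies in the well.** Let $\Sigma_v=\operatorname{diag}(I+rv,I)$. Then
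$$U_0(\Sigma_v)=-6\mu m\log(1-r^2)\le\Lambda/4.$$
Let $W\sim q_{a_*,\Sigma_v}$. We check that $b_v(W)=\Lambda$ with high probability.

- For each unit vector $x$, the variable $x^\top\Sigma_v^{-1/2}W\Sigma_v^{-1/2}x$ is gamma distributed with shape and rate $a_*\ge K_1d/2$. A union bound over a $1/4$-net gives $\mathbb P(W\notin\mathcal D_2)\le2\cdot9^de^{-ca_*}\le e^{-d}$ for large $K_1$.
- The $(d-m)\times m$ matrix $\sqrt{2a_*}\,SA^{1/2}$ has independent standard normal entries. Its singular values lie in $[\sqrt d/2,2\sqrt d]$ with probability at least $1-2e^{-cd}$. On $\mathcal D_2$ this gives $s^2I/16\preceq S^\top S\preceq4s^2I$, and so $\tau_1,\tau_2\le1$.
- The variable $t$ has mean $1$ and variance at most $K/(a_*r^2m)$.

Hence, with probability at least $7/8$, we have $W\in\mathcal D_2$ and $U_v=U_0-\Lambda$. On all of $\mathcal D_2$ we have $U_v\le U_0$. Outside it, $U_v-U_0\le Kd^4\operatorname{tr}(W+W^{-1})$, and this trace has second moment at most $Kd^2$. By Cauchy–Schwarz, that region contributes at most $1$ to $\mathbb E(U_v-U_0)$. The negative ELBO $F_v$ of $U_v$ therefore satisfies
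$$\inf F_v\le f(a_*)+\Lambda/4-7\Lambda/8+1\le f(a_*)-\Lambda/2.\tag{A.12}$$

**Step 5: queries do not find the well.** Draw $v=Ov_0O^\top$, with $v_0$ a fixed admissible matrix and $O$ uniform on $SO(m)$. For fixed $W\in\mathcal D_4$, the function $O\mapsto\operatorname{tr}(v(A-I))$ has mean zero and Lipschitz constant at most $6\sqrt m$. An $\ell$-Lipschitz function on $SO(m)$ exceeds its mean by $x$ with probability at most $\exp(-cmx^2/\ell^2)$ (Meckes, 2019, Chapter 5). Thus, for every $W$,
$$\mathbb P_v(W\in\mathcal H_v)\le p_0:=\exp(-cr^2m^2).$$

Fix the random seed of an algorithm that makes at most $n$ queries, and run it on $U_{\rm ref}$. Its queries and its output $q$ do not depend on $v$. With probability at least $1-np_0$ over $v$, no query lies in $\mathcal H_v$. By (A.11), the run on $U_v$ is then identical.

By Fubini's theorem and Markov's inequality, $q(\mathcal H_v)\le1/4$ with probability at least $1-4p_0$. In that case (A.11) and (A.12) give
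$$F_v(q)\ge f(a_*)-\Lambda/4\ge\inf F_v+\Lambda/4.$$
Averaging over the seed, we find a single $v$ for which the gap is at least $\Lambda/4$ with probability at least $1-(n+4)p_0$. Since $m\ge c_1d^2/\mu$, this proves (b).

**Step 6: sampling.** The set $\mathcal K=\{\operatorname{tr}(W+W^{-1})\le5d\}$ contains $\mathcal D_4$. It is compact and geodesically convex, with smooth boundary and diameter at most $d$. On $\mathcal K$, the function $U_v$ and its first two derivatives are at most $d^K$.

We have $12\mu\psi\le U_0\le d^4\psi$. Also $U_v\le U_0$ on $\mathcal D_2$, $U_v\ge U_0+d^4$ outside $\mathcal K$, and $q_{d^4,I}(\mathcal D_2)\ge1/2$. By (2.1), the posterior mass outside $\mathcal K$ is at most
$$2e^{-d^4}Z(12\mu)/Z(d^4)\le2\exp(-d^4+Kd^2\log d).$$

On a compact manifold with convex boundary, the bound $\operatorname{Ric}+\operatorname{Hess}U\succeq\lambda>0$ implies a Poincaré inequality with constant $1/\lambda$ (Kolesnikov and Milman, 2017). Here $\lambda=\mu-d/4\ge1$. Run the reflected diffusion with generator $\Delta-\nabla U_v\cdot\nabla$ on $\mathcal K$, starting from normalized volume. Its initial $\chi^2$ divergence is at most $\exp(d^K)$. At a time $t_*$ polynomial in $d$, its law is within total variation distance $1/(4d)$ of the posterior.

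Divide $[0,t_*]$ into intervals of length $\tau$. On each interval, query the gradient at the initial position. Use as drift minus its parallel transport along the geodesic to the current position. This changes the drift by at most $d^K$ times the distance between the two positions.

For the exact diffusion, the mean square of that distance is at most $d^K\tau$. This follows from Itô's formula and Laplacian comparison, because the reflection term is nonpositive on a convex domain. By Girsanov's theorem, the Kullback–Leibler divergence between the two path laws is at most $t_*d^K\tau$. Taking $\tau$ to be a small enough negative power of $d$ and applying Pinsker's inequality proves (c). ∎
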